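# A CONSTANT FACTOR APPROXIMATION AND OPTIMAL ONLINE RATIOS FOR EDGE INSTALLATION WITH STRICT ECONOMIES OF SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In uniform *buy-at-bulk* network design, $k$ demands are routed in an undirected graph, and a load of $x$ costs $h(x)$ per unit length, where $h$ is concave. For general $h$ and arbitrary source-sink pairs, the problem is hard to approximate within any constant. We give a randomized constant factor approximation for arbitrary pairs when $h$ has *strict economies of scale*: multiplying a load of at least one unit by a fixed number $\lambda$ at least halves the price per unit. The ratio is $O(\lambda^6)$. The condition holds for every power law $x^\alpha$ with fixed $\alpha<1$.

The same construction determines the optimal online ratio. It does so up to an absolute constant for a single sink and every concave $h$, and up to a factor $O(\lambda^3)$ for arbitrary pairs under strict economies of scale. For $x^\alpha$ with fixed $0<\alpha<1$ and demands of at least one unit, the two ratios are $\Theta(1)$ and $\Theta(\log^{1-\alpha}k)$. The single sink ratio is constant exactly when $h$ is within a constant factor of an Access Network Design cost function.

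**Key words.** approximation algorithms, online algorithms, network design, buy-at-bulk, concave costs

**AMS subject classifications.** 68W25, 68W27

## 1. Introduction

The price of a cable or a pipeline usually grows more slowly than its capacity, so it pays to let different demands share a route. Buy-at-bulk network design asks for the cheapest routing when an edge of length $c_e$ with load $x_e$ costs $c_eh(x_e)$ for a concave function $h$. The model goes back to Gilbert [12], and its standard example is the power law $h(x)=x^\alpha$.

Salman et al. [22] began the study of approximation algorithms for this problem. Guha, Meyerson, and Munagala [14] obtained a constant factor for every $h$ when all demands share one sink. With multiple sinks, that is, arbitrary source-sink pairs, tree embeddings give a logarithmic ratio [4, 10]. Andrews [2] ruled out a ratio of $\log^{1/4-\epsilon}n$ on $n$-vertex graphs when $h$ is part of the input, unless NP has randomized quasi-polynomial time algorithms. Constant factors for multiple sinks are known for Steiner forest [1, 13] and for rent-or-buy [19, 15], where $h$ is linear up to a threshold and flat after it. See [8, 11] for recent accounts.

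In the online problem each demand must be routed when it arrives. Gupta, Ravi, Talwar, and Umboh [16] gave an $O(\log k)$-competitive algorithm for a single sink. This matches the lower bound for Steiner trees [17], but that bound concerns one particular cost function. For the Access Network Design problem of Andrews and Zhang [3], Meyerson, Munagala, and Plotkin [21] obtained a constant ratio when the arrival order is random. In adversarial order their ratio is proportional to the number of pipe types.

We ask which features of $h$ are responsible for these logarithms. The solutions in [14] alternate between Steiner layers, where $h$ is nearly flat, and shortest path layers, where $h$ is nearly linear. We show that the difficulty of multiple sinks disappears when the linear stretches of $h$ are short. The difficulty of online arrivals at a single sink disappears exactly when the flat stretches are short.

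Normalize $h$ to be linear on $[0,1]$, which changes nothing if all demands are at least 1. Let $J=1+\lfloor\log_2k\rfloor$, and put

$$\Lambda_h(k)=\sup_{x\ge1}\ \sum_{q=0}^{J-1}\frac{h(x/2^q)}{h(x)},\qquad\qquad \Gamma_h(k)=\sup_{x\ge1}\ \frac{J\,h(x/J)}{h(x)}.$$

Our results are the following.

- If $h$ has strict economies of scale with parameter $\lambda$ (Definition 2.3), the multiple sink problem has a randomized $O(\lambda^6)$ approximation in every undirected graph (Theorem 4.4). The ratio does not depend on the graph, the demands, or the number of pipe types. For $x^\alpha$ it is $2^{O(1/(1-\alpha))}$.
- For every $h$, the optimal competitive ratio with a single sink is $\Theta(\Lambda_h(k))$ (Theorems 5.4 and 5.5). In particular, Access Network Design has a constant ratio in adversarial order. Up to constant factors, no other cost functions do (Theorem 6.1).
- If $h$ has strict economies of scale with fixed $\lambda$, the optimal competitive ratio with multiple sinks is $\Theta(\Gamma_h(k))$ (Theorems 5.4 and 5.5). For $x^\alpha$ with fixed $\alpha<1$ this is $\Theta(\log^{1-\alpha}k)$.

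The online algorithms are deterministic, and the lower bounds hold against randomized algorithms.

*Solution technique.* Both ends of a demand climb through hubs at growing distance scales, until the scale matches the distance between them. The two final hubs must then be joined. Joining every such pair directly needs too many links, and a sparse graph on the hubs may stretch routes by a logarithmic factor. We allow each hub a constant number of direct links. A hub that exhausts this allowance has many hubs near it, and together they can pay for a larger pipe. Under strict economies of scale, the larger pipe saves more than the detour costs.

This construction pays separately at every distance scale. Online, that loss turns out to be unavoidable. Offline, we remove it with a Structure Theorem, which says that any network looks like a single path at nearly all places and scales. Links at those places can be laid along one shared network. The remaining places cost only a constant times the length of the network, summed over all scales.

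*Related techniques.* Reducing to geometrically separated pipe types is from [14]. Choosing a pipe type online from the demand in a ball, with a net at every scale, follows [16]; see also [23]. For a single sink, the new part is the analysis in terms of $h$. Joining hubs of low degree and merging the others is the superclustering idea of Elkin and Peleg [9]. The proof of the Structure Theorem adapts the charging arguments for light spanners [7, 6, 20] and uses spanning trees with many leaves, as in [18]. We also use prize-collecting clustering [5] and the diamond graphs of [17].

*Organization of the paper.* Section 2 gives the definitions and selects the pipe types. Section 3 presents the routing procedure common to all our algorithms. Section 4 proves the constant factor for multiple sinks, section 5 treats the online problems, and section 6 treats Access Network Design.

## 2. Definitions and preliminaries

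Let $G$ be a connected undirected graph with edge lengths $c_e$, scaled so that $c_e\ge4$. We write $c(u,v)$ for distance in $G$ and $c(F)$ for the total length of a subgraph $F$. Distances and diameters are measured in $G$ unless stated otherwise. From here on, constants hidden in $O(\cdot)$ are absolute.

A *cost function* is a concave nondecreasing function $h$ on $[0,\infty)$ that is linear on $[0,1]$, with $h(0)=0<h(1)$. Thus "$x^\alpha$" means $\min(x,x^\alpha)$, which is the true power law when demands are at least 1. Every cost function is subadditive, and $h(x)/x$ is nonincreasing. The suprema defining $\Lambda_h$ and $\Gamma_h$ do not change if taken over all $x>0$.

DEFINITION 2.1. *In the* multiple sink buy-at-bulk problem *we are given $k$ requests. Each consists of two distinct vertices and a demand $d>0$, and must be assigned a path between these vertices. The load $x_e$ is the total demand of the paths using $e$. The goal is to minimize $\sum_ec_eh(x_e)$, and $\mathrm{OPT}$ denotes the minimum. In the* single sink *problem all requests share a vertex $s$.*

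With a single sink, some optimal solution routes all demands along a tree [3, 14].

DEFINITION 2.2. *In the* online *problem, $G$ and $h$ are known, and each request must be given its final path before the next one is revealed. The* competitive ratio *of an algorithm is the supremum of its expected cost divided by $\mathrm{OPT}$, over all graphs and all sequences of at most $k$ requests.*

DEFINITION 2.3. *A cost function has* strict economies of scale *with parameter $\lambda\ge2$ if*

$$\frac{h(\lambda x)}{\lambda x}\le\frac12\cdot\frac{h(x)}{x}\qquad\text{for all }x\ge1 .$$

For $x^\alpha$ with $0\le\alpha<1$ we may take $\lambda=2^{1/(1-\alpha)}$. The case $\alpha=0$ includes Steiner forest and, since demands may be smaller than 1, rent-or-buy.

A *pipe* with fixed cost $\sigma$ and incremental cost $\delta$ carries load $x$ for $\sigma+\delta x$ per unit length. The next lemma is a form of the pruning step of [14].

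LEMMA 2.4. *For every cost function there is a finite or infinite list of pipes $(\sigma_i,\delta_i)$, $i=0,1,\dots$, with the following properties. If $i$ is the last pipe, we read $\sigma_{i+1}$ as $\infty$.*

1. *$\sigma_0=0$, and $h(x)\le\sigma_i+\delta_ix$ for all $i$ and $x$.*
2. *Consecutive pipes satisfy $\sigma_{i+1}\ge8\sigma_i$ and $\delta_{i+1}\le\delta_i/8$.*
3. *$\sum_i\min(\delta_ix,\sigma_{i+1})\le11\,h(x)$ for all $x$.*
4. *Under strict economies of scale, consecutive pipes with $i\ge1$ satisfy $\sigma_{i+1}\le\lambda^3\sigma_i$, and the last pipe, if there is one, has $\delta_i=0$.*

*Proof.* Let $a(x)=h(x)/x$ and $z_0=1$. Given $z_i$, let $z'$ be the least $x$ with $h(x)\ge8h(z_i)$, and let $z''$ be the least $x$ with $a(x)\le a(z_i)/8$. If both exist, set $z_{i+1}=\max(z',z'')$. Put $\delta_i=a(z_i)$ and $\sigma_i=h(z_i)$, except that $\sigma_0=0$. If $z'$ does not exist, end the list with one more pipe $(8h(z_i),0)$. If only $z''$ does not exist, end the list at $i$. In these two cases let $z_{i+1}=\infty$. Properties 1 and 2 follow from the monotonicity of $h$ and $a$.

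For property 3, the sum is at most $\frac87\delta_0x=\frac87h(x)$ when $x<1$. Now let $z_i\le x<z_{i+1}$. The terms before the $i$th total at most $\frac87\sigma_i\le\frac87h(x)$. The terms after it, if any, total at most $\frac87\delta_{i+1}x\le\frac87h(x)$. If $z_{i+1}=z'$ or $z'$ does not exist, then $\sigma_{i+1}=8h(z_i)\le8h(x)$. Otherwise $\delta_i\le8a(x)$. In both cases the $i$th term is at most $8h(x)$.

Under strict economies of scale, $z''$ exists and is at most $\lambda^3z_i$. So $\sigma_{i+1}$ is either $8h(z_i)$ or $h(z'')\le\lambda^3h(z_i)$. This gives property 4. ☐

Let $b_i=\sigma_{i+1}/\delta_i$, with $b_i=\infty$ for the last pipe. Roughly, $b_i$ is the load that justifies pipe $i+1$. Our running time claims assume that the pipes can be computed, as they can for piecewise linear functions and power laws.

## 3. Routing through hubs

### 3.1. Roadmap

Our solutions are built from *links*. A link joins two vertices along a shortest path and has a pipe type $i$. If it has length $L$ and carries demand $x$, we charge it the fixed cost $\sigma_iL$ and the incremental cost $\delta_iLx$. Each request follows a sequence of links, and we shortcut the resulting walk to a path. By subadditivity and Lemma 2.4(1), the true cost is at most the total charge.

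Both ends of a request are *terminals*, except that in the single sink problem only the source is. A terminal $t$ carries the demand $d_t$ of its request. Let $r_j=4^j$. A request between $u$ and $v$ has *top scale* $\ell$ if $r_\ell\le c(u,v)<r_{\ell+1}$; note that $\ell\ge1$. Its terminals are *live* at the scales $0,\dots,\ell$.

The procedure below needs two pieces of advice for each terminal $t$ and each scale $j$ at which it is live:

- a *cap* $\tau_j(t)$, the largest type of hub that $t$ may use at this scale;
- an *anchor* $a_j(t)$, a vertex within distance $r_j$ of $t$ where it may open a hub.

Sections 4 and 5 supply this advice in different ways. In the multiple sink case we assume strict economies of scale and put $K=\max(10^4,\lceil10\lambda^3\rceil)$.

### 3.2. The HUBS algorithm

We maintain a set $N_{ij}$ of *hubs* for every type $i$ and scale $j$, initially empty. A vertex that lies in several sets counts as a different hub in each. To *locate* a hub of $N_{ij}$ for $t$, take any member within distance $3r_j$ of $a_j(t)$, first inserting $a_j(t)$ if there is none. The members of $N_{ij}$ are therefore more than $3r_j$ apart.

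For $i\ge1$, each $N_{ij}$ is the base $H_0$ of its own *tower* of hub sets $H_0,H_1,\dots$. In this tower we put $D_m=20\cdot5^mr_j$. Links built at level $m$ of the tower have type $i+m$, or the last type if the list ends earlier.

**Algorithm HUBS.** Process the requests one at a time. For a request with top scale $\ell$, do the following.

(i) *Types.* For each of its terminals $t$, set $i_0(t)=\tau_0(t)$ and $i_j(t)=\min(i_{j-1}(t)+1,\tau_j(t))$ for $1\le j\le\ell$. If there are two terminals, lower both values $i_\ell(t)$ to their minimum.

(ii) *Climb.* Terminal $t$ starts at a located hub of $N_{i_0(t),0}$. This hub is at $t$ itself, because edges have length at least 4. For $j=1,\dots,\ell$, the terminal follows the link from its current hub into $N_{i_j(t),j}$. If the hub has no such link yet, first locate a hub of $N_{i_j(t),j}$ for $t$ and build a link to it of type $\min(i_{j-1}(t),i_j(t))$.

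(iii) *Finish.* Let $i=i_\ell(t)$. With a single sink, follow a link of type $i$ from the final hub to $s$, building it on first use. With multiple sinks, the terminals are at hubs $p,q\in N_{i\ell}$. If $i=0$, join them by a new link of type 0. Otherwise go to (iv) with $m=0$.

(iv) *Cross.* Here $p,q\in H_m$ in the tower of $N_{i\ell}$. Call a hub of $H_m$ *crowded* if it has at least $K$ direct links at level $m$.

- If $p=q$, stop. If a direct link at level $m$ joins them, use it and stop.
- Otherwise, if one of them is not crowded, build such a direct link, use it, and stop.
- Otherwise each of $p,q$ follows its *lifting link* into $H_{m+1}$, and we repeat (iv) with $m+1$. The lifting link of $p$ belongs to level $m$ and is built on first use. It leads to a member of $H_{m+1}$ within distance $2D_m$ of $p$; if there is none, $p$ is first inserted into $H_{m+1}$.

A direct link is *owned* by an endpoint that was not crowded when it was built. Every other link is owned by the hub at which it starts.

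### 3.3. Analysis

LEMMA 3.1. *A climbing link or sink link owned by a hub at scale $j$ has length at most $24r_j$. In step (iv) we always have $c(p,q)\le D_m$. In every tower, $|H_{m+1}|\le|H_m|/K$, so step (iv) terminates.*

*Proof.* We claim that a terminal $t$ is within $8r_j$ of its hub at scale $j$. This holds for $j=0$. Suppose $t$ follows a link from $p$ at scale $j-1$ to $p'$ at scale $j$, and let $t'$ be the terminal that built the link. Both terminals are within $8r_{j-1}$ of $p$, and $c(t',p')\le4r_j$. Hence $c(t,p')\le16r_{j-1}+4r_j=8r_j$. The link has length at most $8r_{j-1}+4r_j=24r_{j-1}$.

At the top scale, a sink link has length at most $12r_\ell$, and two final hubs are at most $20r_\ell=D_0$ apart. Lifting both hubs increases their distance by at most $4D_m$, and $D_{m+1}=5D_m$.

Each member of $H_{m+1}$ is crowded at level $m$, so it has $K$ hubs of $H_m$ within distance $D_m$. The members of $H_{m+1}$ are more than $2D_m$ apart, so these sets of neighbors are disjoint. ☐

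Define

$$\mathrm{INC}=\sum_t\ \sum_{j:\ t\text{ live at }j}d_t\,r_j\,\delta_{\tau_j(t)}.$$

LEMMA 3.2. *The total incremental cost is $O(\mathrm{INC})$. This remains true if links owned by hubs of the sets $N_{ij}$ are laid along other paths of length $O(r_j)$.*

*Proof.* Consider the types before the lowering in step (i). The recurrence gives $i_j(t)=\tau_{j-m}(t)+m$ for some $0\le m\le j$. By Lemma 2.4(2),

$$r_j\,\delta_{i_j(t)}\le2^{-m}\,r_{j-m}\,\delta_{\tau_{j-m}(t)}.$$

Summing gives $\sum_jr_j\delta_{i_j(t)}\le2\sum_jr_j\delta_{\tau_j(t)}$. The lowering replaces the top term of one terminal by that of the other, so it at most doubles the sum over both terminals.

Per unit of demand, the link from scale $j-1$ to scale $j$ costs $O(r_j)(\delta_{i_{j-1}(t)}+\delta_{i_j(t)})$. Step (iii) costs $O(r_\ell\delta_i)$. Step (iv) costs $\sum_mO(D_m)8^{-m}\delta_i$, which is also $O(r_\ell\delta_i)$. ☐

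LEMMA 3.3. *The links owned by one hub of $N_{ij}$ have total fixed cost $O(\sigma_ir_j)$ with a single sink and $O(K\sigma_ir_j)$ with multiple sinks. The links at levels $m\ge1$ of the tower of $N_{ij}$ have total fixed cost $O(K^2\sigma_ir_j|H_1|)$.*

*Proof.* The hub owns at most one climbing link into each type $i'\le i+1$. Per unit length these cost at most $\sigma_i+\sum_{i'\le i}\sigma_{i'}=O(\sigma_i)$ in total. Links of type 0 have no fixed cost. Apart from these, the hub owns at most one sink link, or at most $K+1$ links at level 0, all of type $i$.

Level $m\ge1$ has at most $(K+1)|H_1|K^{1-m}$ links, each of length at most $40\cdot5^mr_j$. By Lemma 2.4(4), their fixed cost per unit length is at most $(K/10)^m\sigma_i$. The product is $40K(K+1)\,2^{-m}\sigma_ir_j|H_1|$, and we sum over $m$. ☐

## 4. Multiple sink buy-at-bulk

Throughout this section $h$ has strict economies of scale.

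### 4.1. Choosing the layers

For a subgraph $B$, let $c_B(u,v)$ be the distance when the edges of $B$ are given length zero. The *rent-or-buy* problem with prices $\sigma,\delta$ asks for a subgraph $B$ minimizing $\sigma c(B)+\delta\sum d\,c_B(u,v)$, where the sum is over the requests $(u,v,d)$. It has a randomized polynomial time algorithm with constant expected ratio [15].

Let $B_{i+1}$ be the output of this algorithm for the prices $\sigma_{i+1},\delta_i$. Once $b_i$ exceeds the total demand, the empty subgraph is optimal and we take it. So only polynomially many calls are needed.

Let $x_e$ be the loads of an optimal buy-at-bulk solution. Buying the edges with $x_e\ge b_i$ shows that the $i$th rent-or-buy optimum is at most $\sum_ec_e\min(\delta_ix_e,\sigma_{i+1})$. Summing over consecutive pipes and using Lemma 2.4(3), we get

$$\mathbf E[R]=O(\mathrm{OPT}),\qquad\text{where}\quad R=\sum_i\Big(\sigma_{i+1}c(B_{i+1})+\delta_i\sum d\,c_{B_{i+1}}(u,v)\Big).\tag{4.1}$$

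A request may pass through many components of $B_i$. The prize-collecting clustering of Bateni, Hajiaghayi, and Marx [5] lets it use only one.

LEMMA 4.1. *From any subgraph $B$ we can compute a subgraph $F$ with $c(F)\le3c(B)$ that has the following property. For all $u,v$, either $c(u,v)\le2c_B(u,v)$, or some component of $F$ is within distance $2c_B(u,v)$ of both $u$ and $v$.*

*Proof.* Contract each component of $B$ to a node whose budget is the length of the component. All other nodes have budget zero. Run the following growth process, starting from singleton clusters. A cluster $S$ is active while one of its nodes has budget left. While active, it raises a variable $y_S$ at unit rate and pays from these budgets. When the variables of the clusters that an edge $e$ leaves sum to $c_e$, add $e$ and merge the two clusters it joins.

At the end, repeatedly delete any added edge that is the only remaining one leaving some cluster that was ever inactive. By the analysis of Goemans and Williamson [13], the remaining edges have length at most $2\sum_Sy_S\le2c(B)$. Let $F$ consist of $B$ and these edges.

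Let $P$ be a shortest path from $u$ to $v$ in the contracted graph. Call a node of $P$ *spent* if its whole budget went to clusters that do not contain all of $P$. An edge of $P$ leaves each such cluster. So the budgets of the spent nodes total at most $c(P)=c_B(u,v)$. Walking along $P$ in $G$, and through the spent components on the way, thus costs at most $2c_B(u,v)$. If every node is spent, the first alternative holds.

An unspent node still had budget when $P$ first came to lie in one cluster. Hence no cluster that was ever inactive separates two unspent nodes, and all unspent nodes lie in one component of $F$. Walking from $u$ to the first of them and from $v$ to the last gives the second alternative. ☐

Let $F_i$ be obtained from $B_i$ in this way, and put $G_i=F_i\cup F_{i+1}\cup\cdots$ for $i\ge1$. Then $G_1\supseteq G_2\supseteq\cdots$.

We can now give the advice. For a request between $u$ and $v$ and a scale $j$ at which it is live, let $\tau_j$ be the largest $i$ such that one component of $G_i$ is within distance $r_j/4$ of both $u$ and $v$. Both terminals receive this cap, and their anchors are their nearest vertices in that component. If there is no such $i$, the cap is 0 and each terminal is its own anchor.

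LEMMA 4.2. *With this advice, $\mathrm{INC}+\sum_{i\ge1}\sigma_ic(G_i)=O(R)$.*

*Proof.* Suppose $\tau_j=i$ for the request between $u$ and $v$. If $i$ is the last pipe, then $\delta_i=0$. Otherwise Lemma 4.1 gives $r_j\le8c_{B_{i+1}}(u,v)$: in the first alternative because $r_j\le c(u,v)$, and in the second because the cap is less than $i+1$. The scales with $\tau_j=i$ therefore contribute $O(d\,\delta_i\,c_{B_{i+1}}(u,v))$ to INC. For the second sum,

$$\sum_i\sigma_ic(G_i)\le\sum_ic(F_i)(\sigma_1+\dots+\sigma_i)=O\Big(\sum_i\sigma_ic(B_i)\Big).\qquad☐$$

### 4.2. Sharing one network among all scales

The hubs of type $i$ lie on $G_i$. Their links may have total length about $c(G_i)$ at each of $\log k$ scales, which is too much. The following theorem removes this factor.

THEOREM 4.3 (Structure Theorem). *Let $F$ be a subgraph of $G$, and let $V_j$ be the set of vertices in components of $F$ of diameter at least $r_j/2$. For each $j$, let $N_j\subseteq V_j$ consist of at most $2k$ vertices that are more than $3r_j$ apart. In polynomial time we can find a subgraph $Z$ and sets $I_j\subseteq N_j$ such that*

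$$c(Z)+\sum_jr_j|I_j|=O(c(F)),$$

*and every $p\in N_j\setminus I_j$ has the following properties.*

1. *Every vertex of $V_j$ within distance $24r_j$ of $p$ is joined to $p$ by a path in $Z$ of length $O(r_j)$.*
2. *Fewer than $10^4$ vertices of $N_j$ are within distance $24r_j$ of $p$.*

*Proof.* For the scales with $r_j<c(F)/k$, put $I_j=N_j$. These contribute $O(c(F))$.

Regard edges as line segments, and let $\gamma=1050$. Attach to each component $C$ of $F$ a new pendant edge of length $20\gamma\,\mathrm{diam}(C)$. The resulting network $F^+$ has length $O(c(F))$. Call a component of $F^+$ *large* at scale $j$ if its diameter is at least $10\gamma r_j$. Every vertex of $V_j$ lies in such a component.

Split the remaining scales into seven classes according to $j\bmod7$. We treat each class separately, in increasing order of $j$. We maintain a finite union of segments $S$, initially $F^+$, from which we remove parts and to which we add short paths called *connectors*. Let $Z^+$ consist of $F^+$ and all connectors added so far. We keep the following invariant.

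> Before scale $j$ is treated, for each component $C$ of $F^+$ that is large at scale $j$, one component of $S$ can be reached from every point of $C$ by a path in $Z^+$ of length at most $r_j/2$.

*Cutting into pieces.* Write $r=r_j$ and $A=\gamma r$. Discard the components of $S$ that are shorter than $9A$. The components named in the invariant survive, since their diameter is at least $10A-r$.

Cut the rest of $S$ into connected *pieces* of length between $A$ and $3A$ that overlap in only finitely many points. To do so, open the cycles of a component to get a rooted tree. While more than $3A$ remains, take a lowest point with length at least $A$ below it, and detach branches there of total length between $A$ and $2A$. Each component yields at least three pieces.

Form a graph $Q$ on the pieces, in which two pieces are adjacent if they come within distance $25r$ of each other. Let $T\subseteq Q$ be a forest whose edges join intersecting pieces, with one spanning tree for each component of $S$. Call a piece *straight* if it has degree exactly 2 in both $T$ and $Q$. Let $n_1$ be the number of leaves of $T$, let $n_3$ be the number of pieces of degree at least 3 in $Q$, and put $n=\max(n_1,n_3)$. At most $2n$ pieces are not straight.

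*Defining $I_j$.* By the invariant, each $v\in V_j$ reaches a point of $S$, its *foot*, by a path in $Z^+$ of length at most $r/2$. Assign $v$ to a piece containing its foot. Let $I_j$ consist of the members of $N_j$ whose pieces are not straight.

The feet of the members of $N_j$ are more than $2r$ apart. A piece containing two or more of them has length at least $r$ within distance $r$ of each. So a piece receives at most $3\gamma$ members of $N_j$, and $|I_j|\le6\gamma n$.

Let $p\in N_j\setminus I_j$, and let $v\in V_j$ be within $24r$ of $p$. Their feet are within $25r$ of each other. The piece of $v$ is thus the piece of $p$ or one of its two neighbors in $Q$. Both neighbors intersect the piece of $p$, because it is straight. Hence $Z^+$ contains a path from $p$ to $v$ of length at most $6A+r$. The three pieces receive at most $9\gamma<10^4$ members of $N_j$. This gives both properties.

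*Shortening $S$.* We claim that $Q$ has a spanning forest $T'$ with at least $n/7$ leaves and at most $3n$ edges outside $T$, in which pieces connected in $T$ remain connected. If $n=n_1$, take $T'=T$.

Otherwise choose in $Q$ a maximal family of node-disjoint stars with three leaves each, and let $g$ be their number. By maximality, every node of degree at least 3 outside the stars has a neighbor in a star. Attach it to one such neighbor. Let $g'\ge n-4g$ be the number of attached nodes. The resulting forest $W$ has $g$ trees and $3g+g'\le3n$ edges.

In a tree with at least two nodes, the sum of $\max(\deg-2,0)$ over the nodes equals the number of leaves minus 2. For $W$ this sum is therefore at least $\max(g,\,g'-2g)\ge\max(g,\,n-6g)\ge n/7$. Extend $W$ by edges of $T$ to a maximal forest $T'$ of $W\cup T$. The sum does not decrease, so $T'$ has at least $n/7$ leaves. This proves the claim.

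For each edge of $T'$ outside $T$, add to $S$ a connector of length at most $25r$ between its two pieces. Then keep only the connectors and the pieces that are not leaves of $T'$. The new connectors have total length at most $75rn$, and the length of $S$ drops by at least

$$An/7-75rn=75rn.$$

Every tree of $T'$ has at least three nodes, so what remains of it is nonempty and connected. Every point of a removed piece reaches this remainder by a path in $Z^+$ of length at most $3A$. Since $r/2+3A\le r_{j+7}/2$, the invariant holds for the next scale of the class.

*Summing up.* Within one class the drops total at most $c(F^+)$. Hence the connectors and the terms $r_j|I_j|$ total $O(c(F))$. Let $Z$ consist of the edges of $G$ that lie entirely in the set $Z^+$ of some class. A simple path in $Z^+$ between vertices of $G$ uses only such edges. Finally, only $O(\log2k)$ treated scales have $V_j\ne\emptyset$, and each has $O(k)$ pieces, so the construction takes polynomial time. ☐

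### 4.3. The approximation algorithm

Run HUBS with the advice of section 4.1. For $i\ge1$, a hub of $N_{ij}$ is an anchor in a component of $G_i$ that comes within $r_j/4$ of two vertices at distance at least $r_j$. This component has diameter at least $r_j/2$. We may therefore apply Theorem 4.3 with $F=G_i$ and $N_j=N_{ij}$, obtaining $Z_i$ and sets $I_{ij}$. Lay all links owned by hubs of $N_{ij}\setminus I_{ij}$ along shortest paths in $Z_i$, and leave the other links as they are.

THEOREM 4.4. *If $h$ has strict economies of scale with parameter $\lambda$, this is a randomized polynomial time algorithm for multiple sink buy-at-bulk with expected cost $O(\lambda^6)\cdot\mathrm{OPT}$.*

*Proof.* The caps are nondecreasing in $j$ and are equal for the two terminals of a request. So a climbing link from $N_{ij}$ enters $N_{i,j+1}$ or $N_{i+1,j+1}$, and it has type $i$.

Let $i\ge1$ and $p\in N_{ij}\setminus I_{ij}$. By property 2 of Theorem 4.3, $p$ is never crowded. It thus owns only climbing links and direct links, all of type $i$. Their other ends are within $24r_j$ of $p$. They lie in components of $G_i$ of diameter at least $r_j/2$, because $G_{i+1}\subseteq G_i$. By property 1, each of these links has length $O(r_j)$ in $Z_i$. Lemma 3.2 therefore bounds the total incremental cost by $O(\mathrm{INC})$.

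All links laid in $Z_i$ can share one pipe of type $i$ on each edge. Their fixed cost is then at most $\sigma_ic(Z_i)$. In the tower of $N_{ij}$, the set $H_1$ consists of crowded hubs of $N_{ij}$, so $|H_1|\le|I_{ij}|$. By Lemma 3.3 and Theorem 4.3, the total fixed cost is at most

$$\sum_{i\ge1}\sigma_i\Big(c(Z_i)+O(K^2)\sum_jr_j|I_{ij}|\Big)=O(K^2)\sum_{i\ge1}\sigma_ic(G_i).$$

Since $K=O(\lambda^3)$, the theorem follows from Lemma 4.2 and (4.1). ☐

The only randomness is in the rent-or-buy subroutine.

## 5. Online buy-at-bulk

HUBS treats one request at a time and never changes a route, so we only need advice that can be computed online. Order the terminals by arrival, breaking the tie within a request arbitrarily. Let $m_j(t)$ be the total demand of the terminals up to and including $t$ that are live at scale $j$ and lie within distance $r_j$ of $t$. Set

$$a_j(t)=t,\qquad\tau_j(t)=\min\{i:\ m_j(t)<b_i\}.$$

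The resulting algorithm is deterministic, runs in polynomial time, and does not need to know $k$.

### 5.1. Analysis

DEFINITION 5.1. *A* $b$-sparse weighting *assigns a weight $w_j(t)\in[0,d_t]$ to each terminal $t$ at each scale $j$ at which it is live. For every $j$, every set of terminals of diameter at most $r_j$ must have total weight at most $b$ at scale $j$. The* value *of the weighting is $\sum_jr_j\sum_tw_j(t)$, and $U(b)$ denotes the largest possible value.*

LEMMA 5.2. *The online algorithm costs $O(\sum_i\delta_iU(b_i))$ with a single sink and $O(K\sum_i\delta_iU(b_i))$ with multiple sinks.*

*Proof.* Let $\mathrm{FIX}=\sum_{i,j}\sigma_ir_j|N_{ij}|$. By Lemmas 3.1–3.3, the cost is $O(\mathrm{INC}+\mathrm{FIX})$ with a single sink and $O(\mathrm{INC}+K\cdot\mathrm{FIX})$ with multiple sinks. We bound each of INC and FIX by $\sum_i\delta_iU(b_i)$.

Fix $i$, and give $t$ weight $d_t$ at scale $j$ if $\tau_j(t)=i$, and weight 0 otherwise. In a set of diameter at most $r_j$, the last weighted terminal $t$ counts all the weighted ones in $m_j(t)<b_i$. So this weighting is $b_i$-sparse, which gives the bound on INC.

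Each hub of $N_{i+1,j}$ has live demand at least $b_i$ within distance $r_j$. Spread weight exactly $b_i$ over the terminals in each of these balls. The balls are more than $r_j$ apart, so this weighting is also $b_i$-sparse. Its value, multiplied by $\delta_i$, is $\sigma_{i+1}\sum_jr_j|N_{i+1,j}|$. ☐

LEMMA 5.3. *Let $x_e$ be the loads of any solution. Then*

$$U(b)=O\Big(\sum_ec_e\min(x_e,Jb)\Big).$$

*If there is a single sink and the solution is a tree, then also*

$$U(b)=O\Big(\sum_ec_e\sum_{q=0}^{J-1}\min(x_e/2^q,\,b)\Big).$$

*Proof.* Fix a $b$-sparse weighting, and regard edges as segments. The *window* of $t$ at scale $j$ is the part of its path whose distance from $t$, measured along the path, lies in $[r_j/8,r_j/2)$. All windows belonging to one request are disjoint.

For a point $y$, let $f_j(y)$ be the total weight $w_j(t)$ of the terminals whose window at scale $j$ contains $y$. These terminals are within $r_j/2$ of $y$. Hence

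$$f_j(y)\le b,\qquad\text{and}\qquad\sum_jf_j(y)\le x_e\ \text{ for }y\text{ inside }e.$$

Suppose we are given disjoint edge sets $X$, called *blocks*, with numbers $n_X\ge1$ such that:

- at every scale, the terminals whose paths use $X$ have total weight at most $n_Xb$;
- for every path of the solution, the sum of $1/n_X$ over the blocks it uses is at most 1.

We claim that the value of the weighting is

$$O\Big(\sum_{e\text{ in no block}}c_ex_e+b\sum_Xc(X)\log(2n_X)\Big).\tag{5.1}$$

Call $X$ *negligible* at scale $j$ if $c(X)\le r_j/(8n_X)$. A window has length $3r_j/8$, and negligible blocks cover at most $r_j/8$ of it. So the value is at most $4\sum_j\int f_j$, where the $j$th integral omits the blocks negligible at scale $j$.

An edge in no block contributes at most $c_ex_e$ to the sum of integrals. A block $X$ contributes at most $b\min(c(X),n_Xr_j)$ at scale $j$, and only if $r_j<8n_Xc(X)$. The scales with $r_j\le c(X)/n_X$ give a geometric series with sum $O(b\,c(X))$. Only $O(\log(2n_X))$ other scales remain. This proves (5.1).

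For the first bound of the lemma, use one block consisting of the edges with $x_e\ge Jb$. No terminal has weight above $b$, so we may take $n_X=2k$.

For the second bound, let an edge have *class* $q$ if $2^qb\le x_e<2^{q+1}b$, where $0\le q\le J-2$. Loads do not decrease on the way to the sink. Put two edges of class $q$ in the same block if their routes to the sink have the same last edge of class $q$. All paths that use this block pass through that last edge, so we may take $n_X=2^{q+1}$. The edges with $x_e\ge2^{J-1}b$ form one more block, of class $J-1$, with $n_X=2^J\ge k$.

A path uses at most one block of each class, so both conditions hold. An edge of class $q$ contributes $O(c_eb(q+1))$ to (5.1), and the first $q+1$ terms of its inner sum in the lemma all equal $b$. For an edge in no block, the first term equals $x_e$. ☐

THEOREM 5.4. *For every cost function $h$, the algorithm is $O(\Lambda_h(k))$-competitive with a single sink. If $h$ has strict economies of scale with parameter $\lambda$, it is $O(\lambda^3\,\Gamma_h(k))$-competitive with multiple sinks.*

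*Proof.* Apply Lemma 5.3 to an optimal solution. By Lemma 2.4(3),

$$\sum_i\delta_i\sum_{q=0}^{J-1}\min(x/2^q,b_i)\le11\sum_{q=0}^{J-1}h(x/2^q)\le11\,\Lambda_h(k)\,h(x)$$

and

$$\sum_i\delta_i\min(x,Jb_i)\le11\,J\,h(x/J)\le11\,\Gamma_h(k)\,h(x).$$

Lemma 5.2 completes the proof. ☐

### 5.2. Lower bounds

We use the graphs of Imase and Waxman [17], with demands adapted to $h$.

THEOREM 5.5. *For every cost function $h$ and every $k\ge2$, every randomized online algorithm has competitive ratio at least $\Lambda_h(k)/32$ with a single sink and at least $\Gamma_h(k)/8$ with multiple sinks. This holds on series-parallel graphs with all demands at least 1.*

*Proof.* The scale of the lengths is irrelevant here. Start from one edge of length 1 with an endpoint $s$. Replace every edge by two parallel *branches*, each a path of two edges of half the length, and do this $J$ times. Let $P_0$ be the original edge. Obtain $P_{q+1}$ from $P_q$ by choosing one branch for each edge, independently and uniformly. The path $P_q$ has edges of length $2^{-q}$, and $2^{q-1}$ of its vertices are not on $P_{q-1}$.

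In round $q=1,\dots,J-1$, each of these new vertices $v$ issues a request with demand $d_q$. Its destination is $s$ in the single sink case, and the predecessor of $v$ on $P_q$ in the multiple sink case. There are fewer than $k$ requests.

The path chosen for $v$ must begin by crossing a whole branch of one of the two edges of $P_q$ at $v$. This puts load at least $d_q$ on length at least $2^{-q}$ inside that branch. With probability $1/2$ the branch is not chosen for $P_{q+1}$. Different vertices of one round use different branches, and the unchosen branches of all rounds are edge-disjoint. So the expected cost of the algorithm is at least

$$\sum_q2^{q-1}\cdot2^{-q}\cdot\tfrac12\,h(d_q)=\tfrac14\sum_qh(d_q).$$

We compare this with routing every request along $P_J$, which has length 1.

For a single sink, fix $x\ge1$, take $d_q=x/4^{q-1}$, and omit the rounds with $d_q<1$. The total demand is at most $2x$, so $\mathrm{OPT}\le2h(x)$. Consider $\sum_{p=0}^{J-1}h(x/2^p)$. A term with $x/2^p\ge1$ is at most $h(d_q)$ for $q=\lfloor p/2\rfloor+1$. The other terms total at most $2h(1)\le2h(d_1)$. So the sum is at most $4\sum_qh(d_q)$, and the first bound follows.

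For multiple sinks, the quotient defining $\Gamma_h(k)$ is nondecreasing on $[1,J]$, so we may fix $x\ge J$. Take $d_q=x/J$. Each round uses each edge of $P_J$ at most once, so $\mathrm{OPT}\le h(x)$. The algorithm pays at least $\frac14(J-1)h(x/J)\ge\frac18Jh(x/J)$ in expectation. ☐

For $x^\alpha$ with $0<\alpha<1$ we have $\Lambda_h(k)\le1/(1-2^{-\alpha})$ and $\Gamma_h(k)=J^{1-\alpha}$. This gives the ratios stated in the abstract.

## 6. Access Network Design

Following [3, 14], a list of pipes, in increasing order of fixed cost, satisfies the *access conditions* with constant $\eta>0$ if:

1. whenever $x<\eta\sigma_i/\delta_i$, pipe $i-1$ carries $x$ more cheaply than pipe $i$;
2. the first pipe has $\delta>\eta\sigma$, the smallest demand being 1;
3. $\sum_{i'<i}\sigma_{i'}=O(\sigma_i)$.

Andrews and Zhang take $\eta=1/2$. We allow any constant $\eta$ and infinite lists. The cost function of the list is $\min_i(\sigma_i+\delta_ix)$ for $x\ge1$. These conditions describe exactly when a constant online ratio is possible.

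THEOREM 6.1. *The following are equivalent for a cost function $h$. The constants in each statement can be bounded in terms of those in any other, independently of $h$.*

(a) *The single sink problem has an online algorithm whose competitive ratio is bounded independently of $k$.*

(b) *There is a constant $\mu\ge2$ with $h(\mu x)\ge2h(x)$ for all $x\ge1$.*

(c) *The function $h$ is within a constant factor of the cost function of a list that satisfies the access conditions for some $\eta>0$.*

*Proof.* Assume (a), with ratio $C$. Theorem 5.5 gives $\Lambda_h(k)\le32C$ for all $k\ge2$. Choose $k$ with $J=\lceil64C\rceil$, and let $\mu=2^{J-1}$. Evaluating the sum in $\Lambda_h(k)$ at $\mu x$ gives $Jh(x)\le32C\,h(\mu x)$, which implies (b).

Assume (b), and take the pipes of Lemma 2.4. In their construction $z'$ exists and is at most $\mu^3z_i$. Whether $z_{i+1}$ is $z'$ or $z''$, we get $\delta_{i+1}\ge\delta_i/\mu^3$. Put $\eta=1/(2\mu^3)$. If $x<\eta\sigma_{i+1}/\delta_{i+1}$, then $\sigma_i+\delta_ix<\sigma_{i+1}/8+\sigma_{i+1}/2$, so the first access condition holds. The other two follow from Lemma 2.4(1) and (2).

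The cost function of this list is at least $h$. Given $x$, let $i$ be least with $x<b_i$. Then $\sigma_i+\delta_ix$ is at most the sum in Lemma 2.4(3), and so at most $11h(x)$. This proves (c).

Assume (c). It suffices to treat the cost function $h$ of the list itself. For $x\ge1$, the first two conditions show that a cheapest pipe satisfies $\delta_ix\ge\eta\sigma_i$. The slope of $h$ at $x$ is thus at least $\epsilon h(x)/x$, where $\epsilon=\eta/(1+\eta)$. So $h(x)/x^\epsilon$ is nondecreasing, and $\Lambda_h(k)\le1/(1-2^{-\epsilon})$. By Theorem 5.4, the competitive ratio is $O(1+1/\eta)$. ☐

## 7. Conclusion

Under strict economies of scale, the constant factor known for a single sink extends to arbitrary source-sink pairs. One routing procedure also attains the optimal online ratio, for every cost function with a single sink and under strict economies of scale with multiple sinks.

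We have not tried to optimize the constants, and they are large. For $x^\alpha$, the constants in our multiple sink bounds grow exponentially in $1/(1-\alpha)$, and we do not know the true dependence. We also leave open the online ratio with multiple sinks for individual cost functions that have long linear stretches.
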